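# The Local Minimax Exponent for Estimating Covariance Eigenvalues From Gaussian Observations With Unknown Temporal Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The eigenvalues of a spatial covariance matrix are to be estimated from one complex Gaussian $M\times N$ data matrix with separable covariance, where $M$ and $N$ are comparable. There is a fixed number of distinct eigenvalues, with known multiplicities proportional to $M$. The temporal covariance is unknown, apart from its trace and an interval containing its spectrum. We determine the local minimax exponent at every nominal model that is in general position and whose temporal eigenvalue law dominates a multiple of Lebesgue measure on that interval. The optimal error is $N^{-\alpha}$, up to an arbitrarily small change of exponent. Here $\alpha\in[0,1]$ is the value of a harmonic measure at the first branch point of an explicit analytic function. Splitting of the sample spectrum gives $\alpha=1$, but $\alpha=1$ also occurs where Mestre's splitting condition fails. Exponents in $(0,1)$ and the exponent $0$ both occur. The lower bound holds for all estimators, and a minimum-distance estimator attains it.

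**Index Terms**—Eigenvalues, G-estimation, harmonic measure, minimax rates, random matrix theory, separable covariance.

## I. INTRODUCTION

Sample eigenvalues are inconsistent when the observation dimension $M$ is comparable to the number of observations $N$. For covariance matrices with a few distinct eigenvalues, Mestre [1] removed the bias by contour integration, provided that the sample spectrum splits into clusters. The correction depends on the observations being independent. Successive array snapshots are often correlated in an unknown way, and the sample spectrum then mixes spatial and temporal effects. This paper determines how accurately the two can be separated.

We observe one $M\times N$ matrix
$$Y=R^{1/2}XT^{1/2},$$
where $X$ has independent standard circular complex Gaussian entries. The spatial covariance $R$ has distinct eigenvalues $\gamma_1<\dots<\gamma_L$, with multiplicities $K_1,\dots,K_L$ and eigenprojections $P_1,\dots,P_L$. The temporal covariance $T$ is normalized by $\operatorname{tr}T=N$. The eigenvectors of both matrices are arbitrary.

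*Problem statement:* Given the multiplicities and an interval containing the spectrum of $T$, find the best rate at which $\gamma_1,\dots,\gamma_L$ can be estimated from $Y$.

For $T=I_N$, Mestre's estimator has error of order $1/N$ [2]. Moment methods reach this order without splitting [3], [4], and extend to other parametric models [5]. General spectra are treated in [6], [7]. Free deconvolution by a known law is studied in [8], [9], and [9] includes a Cramér–Rao bound of order $1/N$.

The difficulty of separating row and column correlation in a single matrix was emphasized in [10]. Available methods use sparsity [11], Toeplitz structure [12], or a finite number of spikes [13]. Without such structure one must factor a free convolution. Finitely supported laws are indecomposable [15], [16], but free factorizations can be far from unique [14]. We are not aware of a published minimax rate for the problem above.

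Our answer uses the temporal counterpart of Mestre's contour. The data are informative, with precision $1/N$, about a transform of $T$ outside this contour. A change in $R$ can be imitated there by a change in $T$, as long as a certain analytic function continues toward the spectrum of $T$. Its first branch point limits the imitation and fixes the exponent. The result is local and requires (As1–As4) below.

Exponents given by harmonic measure are familiar in analytic continuation and in other inverse problems [17], [18]. Our upper bound is related to Ostrowski's overconvergence argument. Our lower bound uses higher derivatives of the likelihood, as in Bhattacharyya's inequality [19]. They are indexed by cycles, in the spirit of the estimators in [7].

Section II gives the assumptions and defines the exponent. Section III states the results, and Section IV proves the main theorem. Section V evaluates an example, and Section VI concludes.

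## II. PRELIMINARIES

Let $n=\max(M,N)$ and $\hat S=YY^H/n$. When convenient, matrices are padded with zeros to size $n\times n$, and $\mu_A$ denotes the empirical eigenvalue law of the padded matrix $A$. The letter $C$ denotes constants independent of $N$, and $\bar{\mathbb C}$ is the Riemann sphere.

For a compactly supported law $\mu\ne\delta_0$ on $[0,\infty)$ with moments $m_k$, put
$$\psi_\mu(z)=\int\frac{x}{z-x}\,d\mu(x),\qquad a_\mu(z)=\int\frac{x^2}{|z-x|^2}\,d\mu(x).$$
The function $\psi_\mu$ exchanges the two half-planes and has negative derivative on the real axis off the support. Its inverse near $z=\infty$ is
$$\chi_\mu(u)=m_1\left[u^{-1}+1+V(\mu)+\kappa(\mu)u+O(u^2)\right],\tag{1}$$
where $V(\mu)=m_2/m_1^2-1$ and $\kappa(\mu)=m_3/m_1^3-m_2^2/m_1^4$.

Free multiplicative convolution is characterized by $\chi_{\mu\boxtimes\nu}=\frac{u}{1+u}\chi_\mu\chi_\nu$. Hence common factors can be cancelled, and $V$ is additive. We write $\mathrm{MP}$ for the Marchenko–Pastur law of ratio one, and $\varphi$ for the trace of a free probability space. The following facts are known.

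**Theorem 1:** Let $\sigma=\mu\boxtimes\nu$ and $\lambda=\sigma\boxtimes\mathrm{MP}$.

1) For $z\in\mathbb C^+$, the system
$$\psi_\mu(\omega)=\psi_\nu(\tau)=u,\qquad z=u\,\omega\,\tau\tag{2}$$
has a unique solution $(\omega(z),\tau(z))\in(\mathbb C^+)^2$. It is holomorphic in $z$, and $u=\psi_\lambda(z)$.

2) There are holomorphic self-maps $\omega_\sigma,\tau_\sigma$ of $\mathbb C^+$ such that
$$\psi_\mu(\omega_\sigma(y))=\psi_\nu(\tau_\sigma(y))=\psi_\sigma(y)=u,\qquad y(1+u)=u\,\omega_\sigma(y)\tau_\sigma(y).$$
Suppose that $R,W\ge0$ have laws $\mu,\nu$, that $\{R,B\}$ is free from $W$, and that $\Sigma=R^{1/2}WR^{1/2}$. Then
$$\varphi\big(B\Sigma(y-\Sigma)^{-1}\big)=\varphi\big(BR(\omega_\sigma(y)-R)^{-1}\big).\tag{3}$$
The symmetric identity holds for $\tau_\sigma$.

3) Let $P$ be a fixed self-adjoint polynomial in bounded deterministic $n\times n$ matrices and in either a Haar unitary matrix or a normalized complex Gaussian matrix. Let $P^{\rm fr}$ be its free counterpart, with the same deterministic matrices. Then
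$$\left|\mathbb E\operatorname{tr}f(P)-n\varphi(f(P^{\rm fr}))\right|\le C\|f\|_{C^6}\,n^{-1}\log^2n.$$

*Proof:* For 1), see [20], with $\omega=-1/\tilde\delta$ and $\tau=-1/\delta$. For 2), see [21], [22]. For 3), see Theorem 1.1 in each of [23], [24]. ∎

These functions are extended to $\mathbb C^-$ by conjugation. Near infinity they equal $\chi_\mu(u)$ and $\chi_\nu(u)$. By Vitali's theorem, they converge locally uniformly when the laws converge weakly with bounded supports.

We use the distance
$$d(\lambda,\lambda')^2=\int_{\mathbb R}\Big|\int e^{j\theta x}\,d(\lambda-\lambda')(x)\Big|^2\frac{d\theta}{(1+\theta^2)^7}.$$
For laws on a fixed bounded interval, $d$ metrizes weak convergence. Up to constants, it dominates the differences of moments, and the differences of $\psi$ on compact subsets of $\mathbb C\setminus\mathbb R$.

Put $\lambda_{R,T}=\mu_R\boxtimes\mu_T\boxtimes\mathrm{MP}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}f(\hat S)\le C\|f'\|_\infty^2$. Together with part 3), this yields
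$$\mathbb E\,d(\mu_{\hat S},\lambda_{R,T})\le C/N,\tag{4}$$
uniformly over bounded $R,T$.

In the Haar case we also have, for smooth compactly supported $f$ and deterministic Hermitian $B$,
$$\mathbb E\left|\operatorname{tr}Bf(P)-n\varphi(Bf(P^{\rm fr}))\right|\le C\|B\|\log^2n.\tag{5}$$
To see this, let $\|B\|=1$ and let $f_1$ be a primitive of $f$. Then $\operatorname{tr}f_1(P+B/n)-\operatorname{tr}f_1(P)=n^{-1}\operatorname{tr}Bf(P)+O(n^{-1})$, and likewise in the free model. Part 3) therefore bounds the bias. The variance is $O(1)$ by concentration on the unitary group, since the statistic is $C\sqrt n$-Lipschitz.

Our assumptions are as follows.

**(As1)** $M/N\to c\in(0,\infty)$. The number $L\ge2$ is fixed, the multiplicities are known, and $K_m/n\to w_m>0$.

**(As2)** $\operatorname{tr}T=N$, and the spectrum of $T$ lies in a known interval $J=[t_-,t_+]$ with $0<t_-<1<t_+$.

**(As3)** The nominal model consists of numbers $0<\gamma_1^\circ<\dots<\gamma_L^\circ$ and a law $\nu^\circ$ on $J$ with mean one. This law dominates a positive multiple of Lebesgue measure on $J$.

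From now on, $\mu$ and $\nu$ are the padded nominal laws. Thus $\mu$ has mass $w_m$ at $\gamma_m^\circ$, and $\nu$ equals $\min(1,1/c)\,\nu^\circ$ on $J$. Any remaining mass is at zero. Put $D_0=\bar{\mathbb C}\setminus J$.

**(As4)** The rational function $\psi_\mu$ has $2L-2$ distinct critical values. None of them is a critical value of $\psi_\nu$ on $D_0$.

*Remark 1:* (As3) says that $\nu^\circ$ can be perturbed anywhere in $J$. It holds for a stationary process with a Lipschitz spectral density whose range is $J$.

For fixed weights and $\nu$, (As4) holds for almost every $\gamma^\circ$. Indeed, when all the ratios $\gamma^\circ_{m+1}/\gamma^\circ_m$ are large, the critical values form nonreal conjugate pairs near the distinct numbers $-\sum_{r>m}w_r$. Coincidence is therefore a proper algebraic condition. Moreover, each critical value has nonzero derivative in $\gamma_1^\circ$, while $\psi_\nu$ has only countably many critical values.

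We now define the exponent. Suppose that $\omega,\tau\in\mathbb C^+$ and $\psi_\mu(\omega)=\psi_\nu(\tau)=u$. Then $\omega$ is a positive multiple of $\bar u+a_\mu(\omega)$, and $\tau$ is a positive multiple of $\bar u+a_\nu(\tau)$. It follows that $u\omega\tau\in\mathbb C^+$ if and only if
$$a_\mu(\omega)\,a_\nu(\tau)<|u|^2.\tag{6}$$
For $T=I_N$, this inequality describes the exterior of Mestre's contour.

Let $\mathcal V$ be the closure of $\tau(\mathbb C\setminus\mathbb R)$ in $\bar{\mathbb C}$. It is connected and contains $\infty$. Since $|u|^2\le a_\mu(\omega)$, inequality (6) and Fatou's lemma give $a_\nu\le1$ on $\mathcal V$. By (As3), $a_\nu=\infty$ on $J$. Hence $\mathcal V\cap J=\emptyset$.

Let $\mathcal A$ be the component of $\bar{\mathbb C}\setminus\mathcal V$ containing $J$, with $J$ removed. There is a conformal map $\phi$ of this ring onto an annulus $1<|\phi|<A$, with $|\phi|\to1$ at $J$. Define
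$$h=\frac{\log|\phi|}{\log A}\ \text{ on }\mathcal A,\qquad h=1\ \text{ on }D_0\setminus\mathcal A,\qquad D_s=\{h>s\}.$$
Thus $h(\tau)$ is the probability that Brownian motion started at $\tau$ reaches $\mathcal V$ before $J$. For $0<s<1$, the domain $D_s$ is simply connected and has an analytic boundary.

**Definition 1:** Let $\omega_0=\chi_\mu\circ\psi_\nu$ near $\tau=\infty$. The exponent is
$$\alpha=\inf\{s\in(0,1):\ \omega_0\text{ continues meromorphically to }D_s\},\tag{7}$$
with $\alpha=1$ if there is no such $s$.

A continuation satisfies $\psi_\mu\circ\omega_0=\psi_\nu$, so by (As4) it avoids the critical points of $\psi_\mu$. If $\alpha<1$, the identity theorem gives $\omega(z)=\omega_0(\tau(z))$ for all nonreal $z$.

## III. MAIN RESULT

For small $\rho>0$, let $\Theta_N(\rho)$ be the set of pairs $(R,T)$ satisfying (As1–As2) and
$$\max_m|\gamma_m-\gamma_m^\circ|\le\rho,\qquad d(\mu_T,\nu)\le\rho.$$
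The radius does not shrink with $N$, and the eigenvectors are unrestricted. The minimax risk for the $m$th eigenvalue is
$$\mathcal R_{N,m}(\rho)=\inf_{\tilde\gamma_m}\ \sup_{\Theta_N(\rho)}\mathbb E|\tilde\gamma_m(Y)-\gamma_m|,$$
where the infimum is over all estimators. Let $\hat\gamma$ be the spatial eigenvalues of a measurable minimizer of
$$d(\mu_{\hat S},\lambda_{R',T'})\tag{8}$$
over $(R',T')\in\Theta_N(\rho)$. This criterion depends only on eigenvalues.

**Theorem 2:** Under (As1–As4), the following hold for every $m$.

1) If $0<\beta<\alpha$, then for all sufficiently small $\rho$,
$$\sup_{\Theta_N(\rho)}\mathbb E|\hat\gamma_m-\gamma_m|=O(N^{-\beta}).$$

2) If $\beta>\alpha$, then for every $\rho>0$,
$$\liminf_{N\to\infty}N^\beta\,\mathcal R_{N,m}(\rho)>0.$$

Consequently, the upper and lower limits in $N$ of $-\log\mathcal R_{N,m}(\rho)/\log N$ both tend to $\alpha$ as $\rho\to0$.

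*Proof:* See Section IV. ∎

The next proposition relates the exponent to eigenvalue splitting and to moments.

**Proposition 1:** Assume (As1–As4).

1) If the support of $\lambda$ in $(0,\infty)$ is disconnected, then $\alpha=1$.

2) If (6) holds for a critical point $\omega\in\mathbb C^+$ of $\psi_\mu$ and a point $\tau$ with $\psi_\nu(\tau)=\psi_\mu(\omega)$, then $\alpha=1$.

3) If $\kappa(\mu)>\kappa(\nu)$, then $\alpha>0$.

*Proof:* See Appendix I. ∎

Under an explicit moment condition, the estimator needs no knowledge of the nominal model. The eigenprojections can then be estimated as well. Let $\hat\mu$ be the fitted padded spatial law, and put $\hat\omega=\chi_{\hat\mu}\circ\psi_{\mu_{\hat S}}$. Let $\hat\ell_m$ be the Lagrange polynomial with $\hat\ell_m(\hat\gamma_r)=\mathbf 1_{r=m}$. Integrating counterclockwise over a large circle, define
$$\hat P_m=\frac1{2\pi j}\oint\hat\ell_m(\hat\omega(z))\,\frac{z\,\hat\omega'(z)}{\hat\omega(z)}\,(zI_M-\hat S)^{-1}\,dz.\tag{9}$$
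Set $\hat P_m=0$ if two fitted eigenvalues coincide.

**Theorem 3:** Assume (As1–As4), $\gamma\to\gamma^\circ$ and $\mu_T\to\nu$. Suppose that the inequality
$$\frac{M\operatorname{tr}R^2}{(\operatorname{tr}R)^2}-1\ \ge\ \frac MN\Big(\frac{\operatorname{tr}T^2}{N}-1\Big)+\Big(\frac MN-1\Big)_+\tag{10}$$
is strict in the limit. Minimize (8) over all pairs satisfying (As1–As2) and (10), with $\gamma'_1\le\dots\le\gamma'_L$ in a fixed compact subinterval of $(0,\infty)$ containing the true values. Then $\hat\gamma$ and $s_1^H\hat P_ms_2$ are consistent in probability, for any deterministic vectors $s_1,s_2$ of bounded norm. For every $\beta<\alpha$,
$$\hat\gamma_m-\gamma_m=O_P(N^{-\beta}),\qquad s_1^H(\hat P_m-P_m)s_2=O_P(N^{-\beta}+N^{-1/2}).$$

*Proof:* See Appendix VI. ∎

## IV. PROOF OF THEOREM 2

### A. The Upper Bound

The upper bound follows from a deterministic stability result.

**Proposition 2:** Let $(R_k,T_k)$ and $(R'_k,T'_k)$ belong to $\Theta_{N_k}(\rho_k)$, where $N_k\to\infty$ and $\rho_k\to0$. Let $\delta_k>0$ be the Euclidean distance between their vectors $\gamma$ and $\gamma'$. If $0<\beta<1$ and
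$$d(\lambda_{R_k,T_k},\lambda_{R'_k,T'_k})\le\epsilon_k:=\delta_k^{1/\beta},$$
then $\alpha\le\beta$.

*Proof:* See Appendix II. ∎

Fix $0<\beta<\alpha$. By Proposition 2, for small $\rho$ and large $N$, any two elements of $\Theta_N(\rho)$ satisfy
$$\|\gamma-\gamma'\|\le d(\lambda_{R,T},\lambda_{R',T'})^\beta.\tag{11}$$
The fitted law is within $2d(\mu_{\hat S},\lambda_{R,T})$ of $\lambda_{R,T}$. Part 1) follows from (4), (11) and Jensen's inequality.

### B. The Lower Bound

If $\beta>1$, changing $\gamma_m$ by $N^{-\beta}$ gives Kullback–Leibler divergence $O(N^{2-2\beta})$, and the two-point bound applies. It remains to consider $\alpha<\beta<1$. Fix $s\in(\alpha,\beta)$ and put
$$\eta=(\beta-s)/4,\qquad\delta=N^{-\beta}.$$
We will move the spatial eigenvalues by order $\delta$ and hide the change by moving the temporal ones.

Let $\xi_1=\dots=\xi_{L-1}=1$ and $\xi_L=1-M/K_L$, so that $\sum K_m\xi_m=0$. Let $t_i^\circ$ be the average of the quantile function of $\nu^\circ$ over $[(i-1)/N,i/N]$. A *state* is a pair $(\gamma,t)$ with
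$$|\gamma_m-\gamma_m^\circ|\le\delta|\xi_m|,\qquad t\in J^N,\qquad\sum_it_i=N,\qquad|t_i-t_i^\circ|\le N^{-\eta}.$$
Let $R,T$ be the corresponding diagonal matrices. Their laws converge to $\mu,\nu$ uniformly over states. All estimates below are uniform in the same sense.

The function $\omega_0$ avoids the critical points of $\psi_\mu$ near $\overline{D_s}$. By the implicit function theorem, $\omega_{0,N}=\chi_{\mu_R}\circ\psi_{\mu_T}$ also continues there for large $N$, and it converges to $\omega_0$. Hence
$$H(\tau)=\frac1n\sum_m\frac{K_m\xi_m}{\omega_{0,N}(\tau)-\gamma_m}$$
is holomorphic and uniformly bounded near $\overline{D_s}$. It is $O(\tau^{-2})$ at infinity.

**Lemma 1:** For large $N$ and every state, there are real numbers $b_i$ with $\sum b_i=0$ and $\max|b_i|\le N^{s+2\eta}$ such that
$$\sup_{\tau\in D_{1-\eta}}\Big|\frac1n\sum_i\frac{b_i}{\tau-t_i}-H(\tau)\Big|\le CN^{s-1+2\eta}.$$
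Moreover, $b_i=0$ whenever $t_i^\circ$ is within $N^{-\eta}$ of an endpoint of $J$.

*Proof:* See Appendix III. ∎

We assign to each state the velocity
$$\dot\gamma=\delta\xi,\qquad\dot t=-\delta b.\tag{12}$$
Its entries are $O(N^{-2\eta})$. The next lemma will show that this velocity is statistically invisible.

**Lemma 2:** Fix a bounded open set $\mathcal D\subset\mathbb C$ with smooth boundary $\Gamma$, and numbers $\varepsilon_0>0$ and $0<\theta<1$. Let $\Sigma$ be a covariance matrix of size at most $n$. Suppose that its eigenvalues $x_i$ lie in $\mathcal D$ and in a fixed compact subset of $(0,\infty)$, and that
$$\frac1n\sum_i\frac{x_i^2}{|y-x_i|^2+\varepsilon_0^2}\ge\theta^{-2},\qquad y\in\overline{\mathcal D}.\tag{13}$$
Let $F$, with $|F|\le1$, be a function of the sample eigenvalues of $n$ independent $\mathcal{CN}(0,\Sigma)$ vectors, and put $\Phi(\Sigma)=\mathbb EF$. For large $n$, the derivative of $\Phi$ in any Hermitian direction $\dot\Sigma$ satisfies
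$$|\dot\Phi|\le C\oint_\Gamma\big|\operatorname{tr}\dot\Sigma(y-\Sigma)^{-1}\big|\,|dy|+\|\dot\Sigma\|.$$

*Proof:* See Appendix IV. ∎

Condition (13) places $\Gamma$ inside Mestre's contour for $\Sigma$. We locate a suitable $\Gamma$ as follows.

**Lemma 3:** The compact set $\mathcal Z=\{y\in\bar{\mathbb C}:a_\sigma(y)\le1\}$ has a connected open neighborhood $\mathcal O$ on which $\omega_\sigma,\tau_\sigma$ are meromorphic, and $\tau_\sigma(\mathcal Z)\subset\mathcal V$. For large $N$, the law $\sigma_N=\mu_R\boxtimes\mu_T$ has no mass in $\mathcal O\setminus\{0\}$. The functions $\omega_{\sigma_N},\tau_{\sigma_N}$ extend to $\mathcal O$ and converge there locally uniformly to $\omega_\sigma,\tau_\sigma$.

*Proof:* See Appendix V. ∎

Shrink $\mathcal O$ so that $\tau_\sigma(\mathcal O)\subset D_{1-\eta}$. Continuation from infinity gives $\omega_\sigma=\omega_0\circ\tau_\sigma$ on $\mathcal O$. Choose a smoothly bounded open set $\mathcal D\supset\bar{\mathbb C}\setminus\mathcal O$ whose closure misses $\mathcal Z$. On $\Gamma=\partial\mathcal D$, for large $N$,
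$$\tau_{\sigma_N}\in D_{1-\eta},\qquad\omega_{\sigma_N}=\omega_{0,N}\circ\tau_{\sigma_N}.\tag{14}$$
Since $a_\sigma>1$ on $\overline{\mathcal D}$, monotone convergence and compactness give $\varepsilon_0,\theta$ for which $\sigma$ satisfies the integral form of (13) strictly.

Next we reduce to independent observations. Take $X$ of size $n\times n$, and let $U$ be an independent Haar unitary matrix. The matrices $XT^{1/2}U$ and $UT^{1/2}X$ are both bi-unitarily invariant and have the same singular value law. They therefore have the same law. It follows that the singular values of the padded $Y$ are distributed as those of $R^{1/2}UT^{1/2}X$. Given $U$, this matrix has independent columns with covariance
$$\Sigma=R^{1/2}UTU^HR^{1/2}.$$
If $M\le N$, we apply Lemma 2 to the nonzero $M\times M$ block of $\Sigma$. If $M>N$, we transpose $Y$ and exchange the roles of $R,T$ in this step. In both cases the eigenvalues of the block lie in $[\gamma_1t_-,\gamma_Lt_+]$.

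Fix a compact neighborhood of $\bar{\mathbb C}\setminus\mathcal O$ inside $\mathcal D$. Let $\mathcal G$ be the event that the block has all its eigenvalues in this neighborhood and satisfies (13). Then
$$\mathbb P(\mathcal G^c)\le CN^{-1}\log^2N.\tag{15}$$
For the first requirement, apply Theorem 1, part 3), to a smooth cutoff vanishing on the support of $\sigma_N$. For (13), use part 3), concentration, and a finite net in $\overline{\mathcal D}$.

Put $\Sigma'=T^{1/2}U^HRUT^{1/2}$. Differentiating $\log\det(y-\Sigma)$ along (12) gives
$$\operatorname{tr}\dot\Sigma(y-\Sigma)^{-1}=\operatorname{tr}\big[\dot RR^{-1}\Sigma(y-\Sigma)^{-1}\big]+\operatorname{tr}\big[\dot TT^{-1}\Sigma'(y-\Sigma')^{-1}\big],$$
where $\dot RR^{-1}$ and $\dot TT^{-1}$ are formed before padding. By (3), the free counterpart of the right side is
$$\sum_m\frac{K_m\dot\gamma_m}{\omega_{\sigma_N}(y)-\gamma_m}+\sum_i\frac{\dot t_i}{\tau_{\sigma_N}(y)-t_i}.$$
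By (14) and Lemma 1, this is $O(N\delta N^{s-1+2\eta})=O(N^{-2\eta})$ on $\Gamma$. On $\mathcal G$, the function $x/(y-x)$ can be replaced by a smooth compactly supported function, uniformly in $y\in\Gamma$. Thus (5) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\oint_\Gamma\big|\operatorname{tr}\dot\Sigma(y-\Sigma)^{-1}\big|\,|dy|\Big]\le CN^{-2\eta}\log^2N.$$

On $\mathcal G^c$, we bound $|\dot\Phi|$ by the standard deviation of the Gaussian score, which is $O(N^{1-2\eta})$. Now average over $U$, using Lemma 2 and (15). For every function $F$ of the singular values of $Y$ with $|F|\le1$, the derivative of $\mathbb EF$ along (12) is $O(N^{-2\eta}\log^2N)$.

Start at $(\gamma^\circ,t^\circ)$ and take $k$ Euler steps of length $1/k$ with the velocities (12). By Lemma 1, every point of this polygon is a state. For fixed $N$, the second derivatives of $\mathbb EF$ are bounded uniformly over states and over $|F|\le1$. The accumulated second-order error therefore vanishes as $k\to\infty$. We obtain two states, with spatial eigenvalues $\gamma^\circ$ and $\gamma^\circ+\delta\xi$, whose singular value laws have total variation distance $o(1)$.

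Finally, give $R$ and $T$ independent Haar eigenvectors in both states. This defines two priors on $\Theta_N(\rho)$ for large $N$. Under each prior $Y$ is bi-unitarily invariant, so the two laws of $Y$ also have total variation distance $o(1)$. The two-point bound gives
$$\mathcal R_{N,m}(\rho)\ge\left(\tfrac12-o(1)\right)|\xi_m|\,N^{-\beta}.$$
This proves part 2). ∎

## V. EVALUATION IN AN EXAMPLE

Let $c<1$, and take two eigenvalues $1-g$ and $1+g$ of equal multiplicity. Then
$$\psi_\mu(\omega)=c\,\frac{\omega-1+g^2}{(\omega-1)^2-g^2}.$$
The critical point in $\mathbb C^+$ and its critical value are
$$\omega_*=1-g^2+jg\sqrt{1-g^2},\qquad u_*=-\frac c2\left(1+j\sqrt{g^{-2}-1}\right),$$
and $a_\mu(\omega_*)=c/(2g^2)$. There are only two sheets, so under (As4) every solution of $\psi_\nu(\tau)=u_*$ obstructs continuation. Therefore
$$\alpha=\max\{h(\tau):\psi_\nu(\tau)=u_*\},$$
with $\alpha=0$ if there is no solution in $D_0$.

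Take the nominal temporal law from the autoregressive model $T_{ik}=\varrho^{|i-k|}$, with $0<\varrho<1$. Then
$$t_\pm=\Big(\frac{1+\varrho}{1-\varrho}\Big)^{\pm1},\qquad\psi_\nu(\tau)=\big[(\tau-t_-)(\tau-t_+)\big]^{-1/2}.$$
This function is injective on $D_0$, and the finite values it omits are purely imaginary. Hence (As4) holds, there is exactly one solution $\tau_*$, and $\alpha=h(\tau_*)>0$.

*Exponent one.* As $\varrho\to0$, we have $a_\nu(\tau_*)/|u_*|^2\to1$. Proposition 1 thus gives $\alpha=1$ for small $\varrho$ whenever $c<2g^2$. The splitting condition of [1] reads
$$c<8g^2\big[(1-g)^{2/3}+(1+g)^{2/3}\big]^{-3},$$
which for small $g$ requires about twice as many observations.

*Intermediate exponents.* Fix $c,\varrho$ and let $g\to0$. Then $\tau_*\to t_-$, while $\mathcal V$ stays in the fixed set $\{a_\nu\le1\}$. Hence $\alpha$ is positive and tends to zero.

*Exponent zero.* If instead $\nu^\circ$ has a bounded density, then $\operatorname{Im}\psi_\nu$ is bounded. For small $g$ there is no solution, and no estimator has a polynomial rate.

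If $T$ were known, whitening would give the rate $1/N$ in all three cases.

## VI. CONCLUSION

Under (As1–As4), the cost of not knowing the temporal covariance is described exactly, on the polynomial scale, by the exponent (7). One spectral gap is enough for the exponent one. In general, the rate is set by the position of a branch point between the temporal contour and the temporal spectrum.

We have not determined subpolynomial factors, or a matching lower bound for the eigenprojections. We also leave open non-Gaussian data and nominal laws that violate (As3), such as a point mass.

## APPENDIX I
## PROOF OF PROPOSITION 1

1) Suppose that $\alpha<s<1$. Choose $x_0$ in a gap of the support with $\psi_\lambda(x_0)\ne0$. Take a circle crossing the real axis at $x_0$ and to the right of the support. The function $\psi_\nu$ takes each real value at most once on $D_0$, and $\tau(z)\in\mathcal V$. Hence $\tau(z)$ extends continuously, and so holomorphically, across both crossing points.

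On this circle, $\psi_\lambda(z)\,dz$ is the pullback of the form $\psi_\nu\,d(\tau\psi_\nu\omega_0)$. The form is holomorphic on $D_s\setminus\{\infty\}$ and has residue $-m_1(\lambda)$ at infinity. Since $D_s$ is simply connected,
$$\int_{x>x_0}x\,d\lambda=\frac1{2\pi j}\oint\psi_\lambda\,dz\in m_1(\lambda)\,\mathbb Z.$$
But the left side lies strictly between $0$ and $m_1(\lambda)$.

2) By (6) and uniqueness in (2), the critical point equals $\omega(z)$ for some $z\in\mathbb C^+$. If $\alpha<1$, it would be a value of $\omega_0$, which (As4) excludes.

3) If $\alpha=0$, then $\omega_0$ maps $\mathbb C^+$ into itself. Its Nevanlinna representation gives
$$\operatorname{Im}\big[\omega_0(\tau)/m_1(\mu)-\tau/m_1(\nu)\big]\ge0.$$
By (1), the left side is $(\kappa(\mu)-\kappa(\nu))\operatorname{Im}u+O(|u|^2)$, where $u=\psi_\nu(\tau)$. Letting $u\to0$ along the negative imaginary axis gives $\kappa(\mu)\le\kappa(\nu)$. ∎

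## APPENDIX II
## PROOF OF PROPOSITION 2

We write $\mu_k,\nu_k,\lambda_k$ for the laws of the first pair, and use primes for the second. The facts about subharmonic functions used below are in [25, Ch. 3].

*Step 1: The direction of the perturbation.* Along a subsequence, $(\gamma'-\gamma)/\delta_k\to\xi\ne0$. The means of $\lambda_k$ and $\lambda'_k$ differ by $O(\epsilon_k)=o(\delta_k)$, so $\sum w_m\xi_m=0$. Define
$$r(\omega)=\frac{\sum_mw_m\xi_m(\omega-\gamma_m^\circ)^{-2}}{\sum_mw_m\gamma_m^\circ(\omega-\gamma_m^\circ)^{-2}}.$$
This function vanishes at infinity but not identically. Its poles are simple and lie at critical points of $\psi_\mu$. We claim that
$$\omega\text{ is a rational function of }\psi_\mu(\omega)\text{ and }r(\omega).\tag{16}$$

By Lüroth's theorem, $\psi_\mu$ and $r$ generate a field $\mathbb C(g)$, and $\psi_\mu=\tilde\psi\circ g$. If both factors had degrees $d_1,d_2\ge2$, then $\psi_\mu$ would have at most $2d_1+2d_2-4<2L-2$ critical values, contrary to (As4). If $\tilde\psi$ had degree one, then $r$ would be a rational function of $\psi_\mu$, and could not have a simple pole at a critical point. So $g$ has degree one, which proves (16).

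*Step 2: Two subharmonic functions.* By (As4),
$$\mathcal C=\{(\omega,\tau)\in\bar{\mathbb C}\times D_0:\psi_\mu(\omega)=\psi_\nu(\tau)\}$$
is a smooth complex curve. Its projection to $D_0$ is proper, with simple branch points where $\omega$ is critical. Let $\mathcal C^\circ$ be the complement of these points.

On a compact subset of $\mathcal C^\circ$ and for large $k$, let $\omega_k,\omega'_k$ be the solutions near $\omega$ of
$$\psi_{\mu_k}(\omega_k)=\psi_{\mu'_k}(\omega'_k)=\psi_{\nu_k}(\tau).$$
They have the same zeros and poles. Implicit differentiation gives $\omega'_k/\omega_k=1+\delta_k(r(\omega)+o(1))$. Put $q_k=\psi_{\nu'_k}-\psi_{\nu_k}$. Then, locally uniformly on $\mathcal C^\circ$,
$$\Delta_k:=\psi_{\nu'_k}(\tau\omega_k/\omega'_k)-\psi_{\nu_k}(\tau)=q_k(\tau)-\delta_k\big[\tau\psi_\nu'(\tau)\,r(\omega)+o(1)\big].\tag{17}$$

With a star denoting upper semicontinuous regularization, define
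$$v=\max\Big\{-1,\Big(\limsup_k\frac{\log|\Delta_k|}{\log(1/\epsilon_k)}\Big)^*\Big\},\qquad\tilde v=\max\Big\{-\beta,\Big(\limsup_k\frac{\log|q_k|}{\log(1/\epsilon_k)}\Big)^*\Big\}.$$
Both functions are subharmonic and nonpositive, on $\mathcal C^\circ$ and $D_0$ respectively. The first extends subharmonically to $\mathcal C$. Since $\delta_k=\epsilon_k^\beta$, equation (17) gives
$$\max(v,-\beta)=\tilde v(\tau)\quad\text{on }\mathcal C.\tag{18}$$
By Hartogs' lemma, $\Delta_k/\delta_k\to0$ locally uniformly where $v<-\beta$. Therefore
$$q_k(\tau)/\delta_k\to\tau\psi'_\nu(\tau)\,r(\omega)\quad\text{locally uniformly on }\{v<-\beta\}\cap\mathcal C^\circ.\tag{19}$$

*Step 3: The region seen by the data.* Fix a nonreal $z$ with $\psi'_\lambda(z)\ne0$. Near the corresponding point of $\mathcal C$, use $u$ as coordinate. By (2), the local inverses of $\psi_{\lambda_k}$ and $\psi_{\lambda'_k}$ are $u\omega_k\tau_k$ and $u\omega'_k\tau'_k$. Here $\tau_k,\tau'_k$ are the local inverses of $\psi_{\nu_k},\psi_{\nu'_k}$. The two products differ by $O(\epsilon_k)$. Hence $\tau_k\omega_k/\omega'_k=\tau'_k+O(\epsilon_k)$, and $\Delta_k=O(\epsilon_k)$ near this point.

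For each half-plane, these points form a path-connected subset of $\mathcal C$. Such a set is non-thin at every point of its closure. Thus $v=-1$ on the closure of $\{(\omega(z),\tau(z)):z\notin\mathbb R\}$. This closure projects onto $\mathcal V$.

The projection of $\{v<-\beta\}$ is consequently a neighborhood of $\mathcal V$. It contains a level curve $\{h=s\}$, with $s<1$, that avoids the projections of the branch points. By (19) and the maximum principle, $q_k/\delta_k$ converges on all of $D_s$. Near infinity, the limit equals $\tau\psi'_\nu(\tau)\,r(\omega_0(\tau))$. By (16), $\omega_0$ continues to $D_s$. Hence $\alpha<1$.

*Step 4: Bounds on both sides of the critical level.* Suppose that $\beta<\alpha$. Put $v_0(\tau)=v(\omega_0(\tau),\tau)$ on $D_\alpha$. By Step 3, $v_0=-1$ on $\mathcal V$. Let $-b$ be the maximum of $\tilde v$ on $\{h=\alpha\}$, so that $0\le b\le\beta$. The maximum principle in the two rings gives
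$$\tilde v\le-b+\frac b\alpha(\alpha-h)\quad(0<h\le\alpha),\qquad v_0\le-b-\frac{1-b}{1-\alpha}(h-\alpha)\quad(\alpha<h<1).\tag{20}$$
Note that $b/\alpha<1<(1-b)/(1-\alpha)$.

Suppose that $b<\beta$, and consider a maximizing point on the level curve. By (18) and (20), the subharmonic function $\tilde v+h-\alpha$ equals $-b$ at that point, and is strictly smaller nearby off the curve. This contradicts the submean inequality. Hence $b=\beta$, and $\tilde v=-\beta$ on $D_\alpha$.

*Step 5: The branch point.* By the definition of $\alpha$, the graph of $\omega_0$ over $D_\alpha$ ends at some branch point $p\in\mathcal C$ above $\{h=\alpha\}$. Choose a coordinate $\zeta$ centered at $p$ such that $h-\alpha=\operatorname{Re}\zeta^2$ and the graph is the sector $|\arg\zeta|<\pi/4$.

The function $W=v+\beta+\operatorname{Re}\zeta^2$ is subharmonic. By Step 4, it has three properties:

- $W\le-c_1\operatorname{Re}\zeta^2$ for $|\arg\zeta|<\pi/4$, with $c_1>0$;
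- $W\le0$ for $|\arg\zeta|\le3\pi/4$;
- $W\le|\zeta|^2$ everywhere in the coordinate disc.

In the sector of opening $3\pi/2$, compare $W$ with the harmonic measure of a fixed circular arc on which $|\arg\zeta|\le\pi/8$. This gives $W\le-c_2\operatorname{Re}\zeta^{2/3}$ near the vertex, with $c_2>0$. The mean of $W$ on $|\zeta|=\varepsilon$ is then at most $-c_3\varepsilon^{2/3}+\varepsilon^2$, with $c_3>0$. This is negative for small $\varepsilon$, so $v(p)<-\beta$.

Thus (19) holds in a punctured neighborhood of $p$. Its left side depends only on $\tau$, so $r(\omega)$ takes the same value on the two sheets meeting at $p$. So does $\psi_\mu(\omega)$. This contradicts (16), and therefore $\alpha\le\beta$. ∎

## APPENDIX III
## PROOF OF LEMMA 1

On $\{s\le h<1\}$, expand $H=\sum_{l\in\mathbb Z}H_l\phi^l$. Cauchy's estimate gives $|H_{-l}|\le CA^{ls}$ for $l\ge0$. Let $\tilde H$ be the sum over $l\ge-\lceil\log N/\log A\rceil$. It is holomorphic on all of $\mathcal A$, and
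$$|\tilde H|\le CN^s\ \text{ on }\{0<h\le s\},\qquad|H-\tilde H|\le CN^{s-1+2\eta}\ \text{ on }\{h=1-2\eta\}.$$

For $P$ holomorphic near $J$, define
$$\ell(P)=\frac1{2\pi j}\oint\tilde H(x)\,[P(x)-P(1)]\,dx,$$
where the contour surrounds $J$ in $\mathcal A$. Constants are annihilated by $\ell$. For $\tau\in D_{1-\eta}$, integrate over $\{h=1-2\eta\}$ and replace $\tilde H$ by $H$. Since $H=O(x^{-2})$ at infinity, Cauchy's formula gives
$$\ell\big((\tau-\cdot)^{-1}\big)=H(\tau)+O(N^{s-1+2\eta}).\tag{21}$$

For each fixed, sufficiently thin ellipse $\mathcal E$ with foci $t_\pm$, we have $|\ell(P)|\le CN^s\sup_{\mathcal E}|P|$. Fix one such ellipse. Choose $k=\lceil C_1\log N\rceil$ so that each function $(\tau-x)^{-1}$, $\tau\in D_{1-\eta}$, is within $N^{-2}$ of a polynomial of degree at most $k$ on and inside it. Bernstein's inequality on a thinner ellipse gives
$$|\ell(P)|\le CN^{s+\eta}\sup_J|P|,\qquad\deg P\le k.$$

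Call $i$ movable if $t_i^\circ$ is farther than $N^{-\eta}$ from both endpoints of $J$. By Markov's inequality for polynomials, $|P|\ge\frac12\sup_J|P|$ on a subinterval of $J$ of length $|J|/(4k^2)$. By (As3), for large $N$ this subinterval contains at least $N/(Ck^2)$ movable points $t_i$. Thus
$$|\ell(P)|\le Ck^2N^{s+\eta}\,\frac1n\sum_{i\text{ movable}}|P(t_i)|.$$

The Hahn–Banach theorem now gives numbers $b_i$, supported on the movable indices, such that
$$\max|b_i|\le Ck^2N^{s+\eta}\le N^{s+2\eta},\qquad\ell(P)=\frac1n\sum_ib_iP(t_i)\quad(\deg P\le k).$$
In particular, $\sum b_i=0$. Applying this identity to the polynomial approximants and using (21) gives the required bound. Finally, $H(\bar\tau)=\overline{H(\tau)}$ and $D_{1-\eta}$ is symmetric, so we may replace each $b_i$ by its real part. ∎

## APPENDIX IV
## PROOF OF LEMMA 2

By continuity and unitary invariance, we may take $\Sigma$ diagonal with distinct entries $x_i$. Put $g_i=\partial\Phi/\partial x_i$, so that $\dot\Phi=\sum_ig_i\dot\Sigma_{ii}$. For a set $I$ of indices, let $g[I]$ be the divided difference of the data $(x_i,g_i)_{i\in I}$. We show that these data nearly lie on a bounded holomorphic function.

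*Step 1: A bound on divided differences.* The Gaussian density, and hence $\Phi$, extends holomorphically to complex matrices near $\Sigma$. The extension depends only on the eigenvalues, because this is true for Hermitian matrices.

Let $|I|=k$. Perturb $\Sigma$ by entries $z_1,\dots,z_k$ placed along one directed cycle through $I$. The characteristic polynomial of this block becomes $\prod_{i\in I}(x-x_i)-z_1\cdots z_k$. Consequently, at $z=0$,
$$\partial_{z_1}\cdots\partial_{z_k}\Phi=\sum_{i\in I}\frac{g_i}{\prod_{l\in I\setminus\{i\}}(x_i-x_l)}=g[I].\tag{22}$$

Let $\Lambda(Z)$ be the likelihood ratio of $\Sigma^{1/2}(1+Z)\Sigma^{1/2}$ to $\Sigma$, extended to small complex matrices $Z$. Gaussian integration gives
$$\mathbb E\,\Lambda(Z)\overline{\Lambda(Z')}=\det(1-ZZ'^H)^{-n}=\exp\Big(n\sum_{l\ge1}\frac{\operatorname{tr}(ZZ'^H)^l}{l}\Big).$$
For a permutation $\pi$ of $I$, let $\Lambda_\pi$ be the coefficient of $\prod_{i\in I}Z_{i,\pi(i)}$ in $\Lambda(Z)$. By the last display, coefficients belonging to different sets $I$ are orthogonal. For the same set, $\mathbb E\Lambda_\pi\overline{\Lambda_{\pi'}}=n^{\mathrm{cyc}(\pi^{-1}\pi')}$, where cyc counts cycles.

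Let $\Xi_I$ be the sum of $\Lambda_\pi$ over the $(k-1)!$ cyclic permutations of $I$. By (22), and by summing $n^{\mathrm{cyc}}$ over all permutations,
$$\mathbb EF\Xi_I=(k-1)!\,g[I]\prod_{i\in I}x_i,\qquad\mathbb E|\Xi_I|^2\le(k-1)!\,n(n+1)\cdots(n+k-1).$$
Bessel's inequality now gives, for $k\le\sqrt n$,
$$\sum_{i_1,\dots,i_k\text{ distinct}}|g[i_1,\dots,i_k]|^2\prod_lx_{i_l}^2\le2k\,n^k.\tag{23}$$

*Step 2: Random interpolation.* For $y\in\overline{\mathcal D}$, let $p_i(y)$ be probabilities proportional to $e_i(y)=x_i^2/(|y-x_i|^2+\varepsilon_0^2)$. By (13),
$$p_i\le C/n,\qquad\sum_ip_i^2\,|y-x_i|^2/x_i^2\le\theta^2/n.$$
For $a\in\{1,2\}$ and $a\le l\le\sqrt n$, the Cauchy–Schwarz inequality and (23) yield
$$\sum_{i_1,\dots,i_l\text{ distinct}}p_{i_1}\cdots p_{i_l}\,|g[i_1,\dots,i_l]|\prod_{r\le l-a}|y-x_{i_r}|\le C\sqrt l\,\theta^l.\tag{24}$$

Take $k=\lfloor n^{1/3}\rfloor$. Draw $k$ indices independently from $p(y)$, and condition on their being distinct. For large $n$, this event has probability at least $1/2$. Let $Q_I$ be the polynomial of degree less than $k$ interpolating the data on the resulting set $I$. Define the smooth function
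$$G(y)=\mathbb E_y\,Q_I(y).$$
Newton's interpolation formula and (24), with $a=1$, give $|G|\le C$. Newton's remainder formula and (23) give
$$|G(x_i)-g_i|\le C\sqrt{kn}\,\theta^k.\tag{25}$$

*Step 3: The function $G$ is nearly holomorphic.* Exchanging one node gives
$$Q_{B\cup\{i\}}(y)-Q_{B\cup\{i'\}}(y)=(x_i-x_{i'})\,g[B\cup\{i,i'\}]\prod_{l\in B}(y-x_l).$$
Let $I'$ be an independent copy of $I$. Draw $I''$ in the same way, conditioned also to avoid $I\cup I'$. As ordered tuples, the pairs $(I,I'')$ and $(I',I'')$ have probabilities at most four times the product probabilities.

Exchange the nodes one at a time, and apply (24) with $l=k+1$ and $a=2$. This gives
$$\mathbb E_y|Q_I-G|\le\mathbb E_y|Q_I-Q_{I''}|+\mathbb E_y|Q_{I'}-Q_{I''}|\le Ck^{3/2}\theta^k.$$
Each $Q_I$ is holomorphic, and $|\bar\partial\log e_i|\le1/\varepsilon_0$. Hence
$$|\bar\partial G|=\Big|\mathbb E_y\Big[(Q_I-G)\sum_{i\in I}\bar\partial\log e_i\Big]\Big|\le Ck^{5/2}\theta^k.$$

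The Cauchy–Pompeiu formula and (25) now give, uniformly in $i$ and $F$,
$$g_i=\frac1{2\pi j}\oint_\Gamma\frac{G(y)}{y-x_i}\,dy+o(1/n).$$
Multiplying by $\dot\Sigma_{ii}$ and summing proves the lemma. ∎

## APPENDIX V
## PROOF OF LEMMA 3

Let $y\in\mathbb C^+$ with $a_\sigma(y)<1$. Then $z=y(1+\psi_\sigma(y))$ has imaginary part $(1-a_\sigma(y))\operatorname{Im}y>0$. Uniqueness in (2) gives $\tau_\sigma(y)=\tau(z)\in\mathcal V$.

The function $a_\sigma$ is lower semicontinuous, and it decreases strictly as $y$ moves vertically away from the real axis. Hence $\mathcal Z$ is compact and connected, and each of its points is a limit of nonreal points with $a_\sigma<1$. It remains to prove extension and convergence near a finite real point $y_0\in\mathcal Z$.

The law $\sigma$ has no mass in $(0,\gamma_1^\circ t_-)$, so $\int x(y_0-x)^{-2}d\sigma<\infty$. Thus
$$\psi_\sigma(y_0+j\varepsilon)=u_0+O(\varepsilon),\qquad u_0\in\mathbb R.\tag{26}$$
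Along a sequence $\varepsilon\to0$, both $\omega_\sigma$ and $\tau_\sigma$ converge on the sphere, the latter to a point of $\mathcal V$. Since $u_0$ is real, both limits lie in $\mathbb R\cup\{\infty\}$. At these limits, $\psi_\mu$ and $\psi_\nu$ have local inverses $\omega(u)$ and $\tau(u)$ that preserve the extended real line.

The meromorphic function $y(u)=u\,\omega(u)\tau(u)/(1+u)$ inverts $\psi_\sigma$ near the points of our sequence. By (26), $y(u_0)=y_0$ and $y'(u_0)\ne0$. Its inverse therefore continues $\psi_\sigma$ across $y_0$, with real values on the real axis. By Stieltjes inversion, $\sigma$ has no mass near $y_0$, except possibly at zero. Composing with $\omega(u)$ and $\tau(u)$ extends $\omega_\sigma$ and $\tau_\sigma$.

For the laws of a state, the corresponding functions $y_N(u)$ converge to $y(u)$ near $u_0$. Two cases need a check that poles still cancel.

- If $u_0=0$, the temporal inverse has its pole exactly at zero for every $N$.
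- If $u_0=-1$, equality holds in $|u_0|^2\le a_\sigma(y_0)\le1$. Since $\sigma$ is not a point mass, this forces $y_0=0$, so both local inverses vanish at $-1$. For each $N$, one of the two matrices is unpadded, and its inverse still vanishes exactly at $-1$.

For large $N$, the inverse of $y_N$ agrees with $\psi_{\sigma_N}$ near a fixed nonreal point close to $y_0$, by convergence on $\mathbb C^+$. It therefore agrees with it on a fixed half-disc, and the preceding conclusions hold for $\sigma_N$. Compactness of $\mathcal Z$ completes the proof. ∎

## APPENDIX VI
## PROOF OF THEOREM 3

The estimator is localized by the following lemma. In its statement and proof, $\mu$ and $\nu$ denote general laws.

**Lemma 4:** Let $\mu\boxtimes\nu=\mu'\boxtimes\nu'$, where all four laws have mean one and compact support in $[0,\infty)$. Suppose that $\mu,\mu'$ are finitely supported in $(0,\infty)$. If $V(\mu')>V(\nu)$, then $\mu=\mu'$.

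*Proof:* Consider the analytic curve in $(\mathbb C^+)^4$ defined by
$$\psi_\mu(\omega)=\psi_\nu(\tau)=\psi_{\mu'}(\omega')=\psi_{\nu'}(\tau')=u.$$
Let $\mathcal S$ be the normalization of the irreducible component containing $(\chi_\mu,\chi_\nu,\chi_{\mu'},\chi_{\nu'})(u)$ for small $u\in\mathbb C^-$. It maps properly into $(\mathbb C^+)^4$. On $\mathcal S$ we have $\omega\tau=\omega'\tau'$, so
$$\vartheta=\arg\omega'-\arg\tau=\arg\omega-\arg\tau'$$
is a bounded harmonic function. By (1), it is negative somewhere.

The harmonic function $k(\tau)=\log(|\tau+j|^2/|\tau|)$ is at least $|\log|\tau||$ on $\mathbb C^+$. For small $\varepsilon>0$, the nonconstant harmonic function $\vartheta+\varepsilon k(\tau)+\varepsilon k(\tau')$ has a negative infimum, which is not attained. Along a minimizing sequence, $|\tau|$ and $|\tau'|$ stay away from $0$ and $\infty$, their arguments stay away from $0$, and $\arg\omega$ stays away from $\pi$.

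Pass to a subsequence on which all coordinates converge. The limit $u_*$ of $u$ is real, since otherwise the infimum would be attained. Thus $\tau,\tau'$ have negative limits, $u_*\in(-1,0)$, and $\omega$ has a positive limit.

All four functions $\chi$ continue along $[u_*,0)$ with negative values. Near the limit point, $\tau=\chi_\nu(u)$ and $\tau'=\chi_{\nu'}(u)$. Also $\omega=\omega_1(u)$ and $\omega'=\omega'_1(u)$ for local inverse branches, with $\omega_1\ne\chi_\mu$. The identity theorem gives
$$f:=\chi_\mu/\chi_{\mu'}=\omega_1/\omega'_1,$$
and in particular $\omega'_1\ne\chi_{\mu'}$.

View these four algebraic functions on their common compact Riemann surface. A numerator can vanish only where $u=-1$, and a denominator can be infinite only where $u=0$. At a zero of $f$, therefore, both numerators vanish or both denominators are infinite. Either case makes two distinct branches coincide locally, because $\psi_\mu$ is injective near $0$ and $\psi_{\mu'}$ is injective near $\infty$. So $f$ has no zeros and is constant. By (1), $f=1$. ∎

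We now prove the theorem. By (4), every subsequence has a further subsequence along which the minimized criterion tends to zero almost surely. Any limit point of the fitted laws then gives the same $\lambda$ as the nominal model, and hence the same $\sigma$.

The upper left $M\times M$ block of $R^{1/2}UTU^HR^{1/2}$ has limiting law $\mu_0\boxtimes\nu_0$, which is determined by $\sigma$. Here $\mu_0$ is the unpadded limiting law of $R$, and $\nu_0$ is the limiting law of the same block of $UTU^H$. A second moment computation gives
$$V(\nu_0)=c\,V(\nu^\circ)+(c-1)_+.$$
Thus (10) gives $V(\mu_0)>V(\nu_0)$ for the nominal model and $V(\mu'_0)\ge V(\nu'_0)$ for the limit point. Additivity of $V$ gives $V(\mu'_0)>V(\nu_0)$.

By Lemma 4, $\mu'_0$ is a dilate of $\mu_0$. Their means agree by (As2), so they are equal. Cancellation shows that the temporal laws agree too. Hence, for every $\rho$, the minimizer lies in $\Theta_N(\rho)$ with probability tending to one. The eigenvalue claims follow from (4) and (11).

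By the residue theorem, (9) equals $\hat p_m(\hat S)$ for a polynomial $\hat p_m$ of degree at most $L-1$. Its coefficients are smooth functions of $\hat\gamma$ and finitely many moments of $\mu_{\hat S}$. Let $p_m$ be the polynomial obtained from $\gamma$ and $\lambda_{R,T}$ instead. Since $\|\hat S\|$ is bounded with probability tending to one, (4) gives
$$\|\hat p_m(\hat S)-p_m(\hat S)\|=O_P(\|\hat\gamma-\gamma\|+N^{-1}).$$

Apply (3) to the factorization $\lambda_{R,T}=\mu_R\boxtimes(\mu_T\boxtimes\mathrm{MP})$. In the free model, when traced against $P_r$, the resolvent $z(z-\hat S)^{-1}$ may be replaced by $\omega(\omega-R)^{-1}$. The change of variable $z\mapsto\omega$ then turns (9) into Cauchy's formula for $\ell_m(R)=P_m$. Wick's formula therefore gives
$$K_r^{-1}\,\mathbb E\operatorname{tr}\big[P_r\,p_m(\hat S)\big]=\mathbf 1_{r=m}+O(N^{-2}).$$

The matrix $\mathbb Ep_m(\hat S)$ commutes with every unitary matrix that commutes with $R$. It is thus a linear combination of the $P_r$, and it is within $O(N^{-2})$ of $P_m$ in spectral norm. Finally, the Gaussian Poincaré inequality gives $\operatorname{Var}\big(s_1^Hp_m(\hat S)s_2\big)=O(1/N)$. This proves the eigenprojection claims. ∎

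## REFERENCES

[1] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, vol. 54, no. 11, 2008.

[2] J. Yao, R. Couillet, J. Najim, and M. Debbah, "Fluctuations of an improved population eigenvalue estimator in sample covariance matrix models," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] N. R. Rao, J. A. Mingo, R. Speicher, and A. Edelman, "Statistical eigen-inference from large Wishart matrices," *Ann. Statist.*, vol. 36, 2008.

[4] J. Yao, A. Kammoun, and J. Najim, "Estimation of the covariance matrix of large dimensional data," arXiv:1201.4672.

[5] I. M. Johnstone, Y. Wu, and R. Xie, "Method of moments estimation of high-dimensional covariance using a parametric model," arXiv:2608.01590.

[6] N. El Karoui, "Spectrum estimation for large dimensional covariance matrices using random matrix theory," *Ann. Statist.*, vol. 36, 2008.

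[7] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[8] O. Arizmendi, P. Tarrago, and C. Vargas, "Subordination methods for free deconvolution," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

[9] R. Chhaibi, F. Gamboa, S. Kammoun, and M. Velasco, "Estimation of large covariance matrices via free deconvolution: Computational and statistical aspects," arXiv:2305.05646.

[10] B. Efron, "Are a set of microarrays independent of each other?" *Ann. Appl. Statist.*, vol. 3, 2009.

[11] S. Zhou, "Gemini: Graph estimation with matrix variate normal instances," *Ann. Statist.*, vol. 42, 2014.

[12] J. Vinogradova, R. Couillet, and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[13] X. Ding and F. Yang, "Spiked separable covariance matrices and principal components," *Ann. Statist.*, vol. 49, 2021.

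[14] H. Bercovici and D. Voiculescu, "Superconvergence to the central limit and failure of the Cramér theorem for free random variables," *Probab. Theory Related Fields*, vol. 103, 1995.

[15] G. Chistyakov and F. Götze, "The arithmetic of distributions in free probability theory," arXiv:math/0508245.

[16] H. Bercovici and J.-C. Wang, "On freely indecomposable measures," arXiv:0710.1295.

[17] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numer. Math.*, vol. 60, 2020.

[18] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. Conf. Learning Theory*, 2017.

[19] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[20] R. Couillet and W. Hachem, "Analysis of the limiting spectral measure of large random matrices of the separable covariance type," *Random Matrices Theory Appl.*, vol. 3, 2014.

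[21] P. Biane, "Processes with free increments," *Math. Z.*, vol. 227, 1998.

[22] S. T. Belinschi and H. Bercovici, "A new approach to subordination results in free probability," *J. Anal. Math.*, vol. 101, 2007.

[23] B. Collins, A. Guionnet, and F. Parraud, "On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices," *Cambridge J. Math.*, vol. 10, 2022.

[24] F. Parraud, "On the operator norm of non-commutative polynomials in deterministic matrices and iid Haar unitary matrices," *Probab. Theory Related Fields*, vol. 182, 2022.

[25] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.
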